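\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\aname}{\textsf{STEM}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xo}{\bar{x}_{\mathrm{out}}}

\title{\bf STEM Revisited: A Short Proof, and a Necessary Correction,\\ of Its Sample and Communication Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Two-Sided Momentum (\aname) is a federated learning algorithm due to Khanduri et al. Their main theorem asserts that it finds an $\epsilon$-stationary point with $\tilde\cO(\epsilon^{-3/2})$ samples and $\tilde\cO(\epsilon^{-1})$ communication rounds, along a whole curve of minibatch sizes $b$ and numbers of local updates $I$. We give a short proof of these guarantees, and we show that the statement needs a correction. As printed, the theorem is false whenever $I$ grows as a power of the horizon: on a convex problem with two nodes, the error exceeds the asserted rate by a factor of order $I$. The correction is to enlarge one minibatch per round by the factor $\lceil I/128\rceil$. This leaves the algorithm unchanged for $I\le128$ and otherwise costs less than one percent more samples. With it, we prove every conclusion of the theorem, with the original assumptions, stepsizes and momentum parameters, and without logarithmic factors. The proof combines the usual descent inequality with two short estimates in a single weighted norm.
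\end{abstract}

\section{Introduction}

In Federated Learning (FL), $K$ worker nodes (WNs) hold separate data and communicate through a server node (SN) in order to solve
\begin{equation}\label{eq:problem}
\min_{x}\ f(x):=\frac1K\sum_{k=1}^K f^{(k)}(x),\qquad f^{(k)}(x):=\E_{\xi\sim\mathcal D^{(k)}}\big[f^{(k)}(x;\xi)\big].
\end{equation}
The losses are smooth and need not be convex. In \aname~\cite{stem}, each WN follows a recursive momentum direction built from minibatches of size $b$, and the SN averages the models and the directions once every $I$ steps. The main result of that paper, \cite[Theorem 3.1]{stem}, concerns runs of $T$ steps on the trade-off curve\footnote{The curve is written with $\cO$ in \cite{stem}, and the proof there uses it as $\Theta$. All references to \cite{stem} are to the arXiv version.}
\begin{equation}\label{eq:curve}
I=\Theta\big((T/K^2)^{\nu/3}\big),\qquad b=\Theta\big((T/K^2)^{(1-\nu)/2}\big),\qquad \nu\in[0,1].
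\end{equation}
It asserts that the expected squared gradient norm of the output is $\tilde\cO(I/T)$. The argument passes through nine lemmas.

The purpose of this paper is a simpler proof. We do not prove the statement exactly as printed, because it is false for every $\nu>0$. Averaging makes each local model jump by a distance comparable to $I$ ordinary steps. The momentum estimator measures the change of gradient across this jump with a single ordinary minibatch, and the analysis in \cite{stem} omits the resulting variance.

\medskip
\noindent{\bf Contributions.} Let $b'$ be the size of the first minibatch after each model averaging, so that \cite{stem} has $b'=b$. Our results are summarized in Table~\ref{tab}.

{\bf 1)} For $b'=b\lceil I/128\rceil$ we prove all conclusions of \cite[Theorem 3.1]{stem}, for all $\nu\in[0,1]$ (Theorem~\ref{thm:main}). The simplification comes from bounding the disagreement between WNs in a norm, rather than a squared norm, taken over nodes, randomness and time together. The triangle inequality then makes the disagreement additive within a round, and summation over a round is a contraction in this norm. This removes the tuned Young inequality, the unrolled geometric recursion with nested sums, and the round-by-round potential argument of \cite[Lemmas A.7--A.9]{stem}. No lemma of \cite{stem} is used.

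{\bf 2)} We prove that the correction is needed (Theorem~\ref{thm:lower}). For $\nu>0$ the asserted rate requires $b'=\tilde\Omega(bI)$. The rate also fails under a second reading of the pseudocode, in which the stored local models are overwritten by their average.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Algorithm & Local updates & $\E\|\nabla f(\xo)\|^2$ & Reference\\
\midrule
\aname\ as printed ($b'=b$) & $I\le128$ & $\cO(I/T)$ & Theorem~\ref{thm:main}\\
\aname\ with $b'=b\lceil I/128\rceil$ & every $I$ & $\cO(I/T)$ & Theorem~\ref{thm:main}\\
\aname\ as printed ($b'=b$) & large $I$ & $\Omega(I^2/T)$ & Theorem~\ref{thm:lower}(i)\\
\aname\ with overwritten models & large $I$ & $\Omega(bI^2/T)$ & Theorem~\ref{thm:lower}(ii)\\
\bottomrule
\end{tabular}
\caption{\small Worst-case error on the curve \eqref{eq:curve}. The rate asserted in \cite{stem} is $\tilde\cO(I/T)$.}
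\label{tab}
\end{table}

\medskip
\noindent{\bf Related Works.} The momentum estimator is due to Cutkosky and Orabona \cite{storm}; see also \cite{hybrid}. Our Lemma~\ref{lem:error} is their telescoping argument, which \cite{stem} also uses, with the jump included. Following the average of the local models is standard for Local SGD \cite{stich}. Closing a loop of inequalities between weighted sequence norms is the small-gain method, used for distributed optimization by Nedi\'c, Olshevsky and Shi \cite{diging}.

The same complexities are known for other algorithms, including BVR-L-SGD \cite{bvr}, CE-LSGD \cite{celsgd} and FedAvg-M-VR \cite{cheng}; the last needs no bound on heterogeneity. Those analyses do not cover the \aname\ recursion. A larger batch once per round is not a new device. It appears in \cite{bvr,celsgd}, and, closest to our correction, Local MixVR \cite{mixvr} follows each synchronization with a gradient-accumulation phase that reduces the variance of its momentum estimators. A periodically averaged estimator with orthogonalized steps is analyzed in \cite{dismuse} for a fixed period. We know of no other proof of the theorem of \cite{stem}, and of no earlier counterexample to it.

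\medskip
\noindent{\bf Notations.} The Euclidean norm is $\|\cdot\|$. For a tuple $z=(z^{(1)},\dots,z^{(K)})$ we put $\bar z:=\frac1K\sum_kz^{(k)}$ and $\tilde z^{(k)}:=z^{(k)}-\bar z$. We write $\Delta:=f(\bar x_1)-\inf f$, assumed finite. The symbols $\tilde\cO$ and $\tilde\Omega$ suppress logarithmic factors.

\section{Preliminaries}

The assumptions on problem \eqref{eq:problem} are those of \cite{stem}. They hold for all points $x,y$ and all nodes $k,\ell$, with $L,\sigma>0$.

\begin{assump}[Mean-Squared Smoothness]\label{as:smooth}
$\E\|\nabla f^{(k)}(x;\xi)-\nabla f^{(k)}(y;\xi)\|^2\le L^2\|x-y\|^2$.
\end{assump}

\begin{assump}[Noise and Heterogeneity]\label{as:var}
$\E\nabla f^{(k)}(x;\xi)=\nabla f^{(k)}(x)$, and
\[
\E\|\nabla f^{(k)}(x;\xi)-\nabla f^{(k)}(x)\|^2\le\sigma^2,\qquad \|\nabla f^{(k)}(x)-\nabla f^{(\ell)}(x)\|\le\zeta .
\]
\end{assump}

By Jensen's inequality, $\nabla f^{(k)}$ and $\nabla f$ are $L$-Lipschitz, and $\|\nabla f^{(k)}(x)-\nabla f(x)\|\le\zeta$.

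\begin{defn}[Stationarity and Complexity]
A random point $x$ is $\epsilon$-stationary if $\E\|\nabla f(x)\|^2\le\epsilon$. The sample complexity counts the stochastic gradients that all WNs evaluate to produce such a point. The communication complexity counts the rounds of exchange with the SN.
\end{defn}

\section{The \aname\ algorithm and the corrected trade-off analysis}

Let $\cS:=\{1,I+1,2I+1,\dots\}$ be the set of synchronization times. Let $g_t^{(k)}(x)$ be the mean of $\nabla f^{(k)}(x;\xi)$ over $b_t$ fresh independent samples, the same samples being used for every $x$. The batch sizes are
\[
b_1=B,\qquad b_{t+1}=b'\ \text{ if } t\in\cS\setminus\{1\},\qquad b_{t+1}=b\ \text{ otherwise}.
\]
For $b'=b$, Algorithm~\ref{alg} is \cite[Algorithm 1]{stem} with the loop index shifted by one. For $t\in\cS$, the symbol $d_t^{(k)}$ will denote the value after averaging.

\begin{algorithm}[ht]
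\caption{\aname\ with post-synchronization batch size $b'$}\label{alg}
\begin{algorithmic}[1]
\State {\bf Initialize:} $x_1^{(k)}=\bar x_1$ and $d_1^{(k)}=g_1^{(k)}(\bar x_1)$ for all $k$
\For{$t=1$ to $T$, at all nodes $k$}
\State {\bf if} $t\in\cS$ {\bf then} $d_t^{(k)}\gets\bar d_t$ and $x_{t+1}^{(k)}=\bar x_t-\eta_t\bar d_t$ \Comment{at the SN}
\State {\bf else} $x_{t+1}^{(k)}=x_t^{(k)}-\eta_td_t^{(k)}$ \Comment{at the WN}
\State $d_{t+1}^{(k)}=g_{t+1}^{(k)}(x_{t+1}^{(k)})+(1-a_{t+1})\big(d_t^{(k)}-g_{t+1}^{(k)}(x_t^{(k)})\big)$, where $a_{t+1}=c\eta_t^2$
\EndFor
\State {\bf Return:} $\xo$, uniformly distributed on $\bar x_1,\dots,\bar x_T$
\end{algorithmic}
\end{algorithm}

Throughout, the parameters are those prescribed in \cite{stem}:
\begin{equation}\label{eq:param}
\begin{gathered}
\eta_t=\frac{\bar\kappa}{(w_t+\sigma^2t)^{1/3}},\qquad \bar\kappa=\frac{(bK\sigma)^{2/3}}{L},\qquad c=L^2\Big(\frac{64}{bK}+\frac1{24(bK)^2I}\Big),\\
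w_t=\max\Big\{2\sigma^2,\ 4096L^3I^3\bar\kappa^3-\sigma^2t,\ \frac{c^3\bar\kappa^3}{4096L^3I^3}\Big\}.
\end{gathered}
\end{equation}

\subsection{Main results: convergence guarantees}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:var} hold, let $T,I,b,B\ge1$, and let $b'\ge b\max\{1,I/128\}$. Then Algorithm~\ref{alg} with the parameters \eqref{eq:param} satisfies
\begin{equation}\label{eq:main}
\E\|\nabla f(\xo)\|^2\le\Big(\frac{16I}{T}+\frac1{(bKT)^{2/3}}\Big)\Big(2L\Delta+\frac{bI}{2B}\sigma^2+1400\,\Lambda\,\big(\sigma^2+\one_{I>1}\zeta^2\big)\Big),
\end{equation}
where $\Lambda:=\min\{\log(T+1),\,T/(4096I^3b^2K^2)\}$. In particular, take $B=bI$ and $b'=b\lceil I/128\rceil$, and choose $I,b$ by \eqref{eq:curve} with any $\nu\in[0,1]$. Then:
\begin{enumerate}[label=(\roman*),leftmargin=0.9cm]
\item The output satisfies
\[
\E\|\nabla f(\xo)\|^2=\cO\Big(\frac{L\Delta+\sigma^2+\zeta^2}{K^{2\nu/3}\,T^{1-\nu/3}}\Big).
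\]
\item {\bf Sample Complexity:} $\cO(\epsilon^{-3/2})$ in total, and $\cO(K^{-1}\epsilon^{-3/2})$ at each WN.\\
{\bf Communication Complexity:} $\cO(\epsilon^{-1})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. As in \cite{stem}, the curve \eqref{eq:curve} presupposes $T=\Omega(K^2)$, since $I,b\ge1$. Part (ii) therefore refers to $\epsilon=\cO(K^{-2})$.

\begin{rem}[Comparison with the Original Bound]
For all $T,I,b,B$, the right side of \eqref{eq:main} is at most that of the explicit bound in \cite[Theorem A.10]{stem}. For $I\le128$ we may take $b'=b$, so in that range the original statement is proved for the original algorithm. This includes Minibatch \aname\ ($I=1$), whose bound does not involve $\zeta$.
\end{rem}

\begin{rem}[Additive Noise]
The hypothesis $b'\ge bI/128$ is used only to control the term $|x_{t+1}-x_t|^2$ in \eqref{eq:var} below. That term is absent if $\nabla f^{(k)}(x;\xi)-\nabla f^{(k)}(x)$ does not depend on $x$. For such noise, \eqref{eq:main} holds with $b'=b$ for every $I$.
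\end{rem}

\subsection{Lower bounds: the algorithm as printed}

The analysis in \cite{stem} uses two identities. Its Lemma A.4 takes $x_t^{(k)}=\bar x_t$ for $t\in\cS$, and its Lemma A.6 takes $x_{t+1}^{(k)}-x_t^{(k)}=-\eta_td_t^{(k)}$ for all $t$. For the printed algorithm, both generally fail at $t\in\cS\setminus\{1\}$. One could enforce them by adding the assignment $x_t^{(k)}\gets\bar x_t$ to Step 3; we call this the \emph{overwriting variant}. That assignment, however, changes the gradient error $\bar d_t-\frac1K\sum_k\nabla f^{(k)}(x_t^{(k)})$, and the analysis does not account for the change. The next theorem shows that neither gap can be closed.

\begin{theorem}\label{thm:lower}
There are absolute constants $\gamma,I_0>0$ and two fixed convex problems on $\mathbb R^2$, satisfying Assumptions~\ref{as:smooth} and~\ref{as:var} with $K=L=\zeta=2$, $\sigma=1$ and $\Delta=1/4$, with the following property. For the parameters \eqref{eq:param}, all $I\ge I_0$, all $b,b',B\ge1$ and all $T\ge bI^2$:
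\begin{enumerate}[label=(\roman*),leftmargin=0.9cm]
\item On the first problem, Algorithm~\ref{alg} has $\displaystyle\E\|\nabla f(\xo)\|^2\ge\gamma\,\frac{b}{b'}\cdot\frac{I^2}{T}$.
\item On the second problem, the overwriting variant has $\displaystyle\E\|\nabla f(\xo)\|^2\ge\gamma\,\frac{bI^2}{T}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It is not needed for Theorem~\ref{thm:main}.

\begin{rem}[Necessity of the Correction]
On the curve \eqref{eq:curve} with $\nu>0$, the conditions $I\ge I_0$ and $T\ge bI^2$ hold for large $T$. For $b'=b$, both lower bounds exceed $I/T$ by a factor $\Omega(T^{\nu/3})$, which contradicts \cite[Theorem 3.1]{stem}. At $\nu=1$, for example, the printed algorithm needs $\Omega(\epsilon^{-3})$ samples and $\Omega(\epsilon^{-2})$ rounds. Part (i) also shows that the rate $\tilde\cO(I/T)$ forces $b'=\tilde\Omega(bI)$, so the correction has the right order.
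\end{rem}

\section{Conclusion}

The sample and communication guarantees stated for \aname\ hold on the entire trade-off curve, with a short proof, once the minibatch that follows each synchronization is enlarged by the factor $\lceil I/128\rceil$. Without this change they fail for every $\nu>0$. The constant $\gamma$ in our lower bounds is small, so these bounds say little about runs of practical length. We have not optimized the threshold $128$, and we do not decide the case of a fixed $I>128$ with $b'=b$.

\begin{thebibliography}{10}\small
\bibitem{stem} P. Khanduri, P. Sharma, H. Yang, M. Hong, J. Liu, K. Rajawat, and P. K. Varshney, ``STEM: A stochastic two-sided momentum algorithm achieving near-optimal sample and communication complexities for federated learning,'' \emph{NeurIPS}, 2021. arXiv:2106.10435.
\bibitem{storm} A. Cutkosky and F. Orabona, ``Momentum-based variance reduction in non-convex SGD,'' \emph{NeurIPS}, 2019.
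\bibitem{hybrid} Q. Tran-Dinh, N. H. Pham, D. T. Phan, and L. M. Nguyen, ``Hybrid stochastic gradient descent algorithms for stochastic nonconvex optimization,'' arXiv:1905.05920, 2019.
\bibitem{stich} S. U. Stich, ``Local SGD converges fast and communicates little,'' \emph{ICLR}, 2019.
\bibitem{diging} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, 2017. arXiv:1607.03218.
\bibitem{bvr} T. Murata and T. Suzuki, ``Bias-variance reduced local SGD for less heterogeneous federated learning,'' \emph{ICML}, 2021. arXiv:2102.03198.
\bibitem{celsgd} K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, ``Towards optimal communication complexity in distributed non-convex optimization,'' \emph{NeurIPS}, 2022.
\bibitem{cheng} Z. Cheng, X. Huang, P. Wu, and K. Yuan, ``Momentum benefits non-IID federated learning simply and provably,'' \emph{ICLR}, 2024. arXiv:2306.16504.
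\bibitem{mixvr} T. Dahan, B. Hamoud, R. Reshef, M. Jaggi, and K. Y. Levy, ``Local MixVR: Breaking the communication-sample dependence in distributed learning,'' arXiv:2606.01128, 2026.
\bibitem{dismuse} Z. Qin, Z. Zhang, Y. Liang, and J. Liu, ``DisMUSE: An efficient distributed singular-spectrum-based optimization approach with theoretical convergence guarantee,'' arXiv:2611.10212, 2026.
\end{thebibliography}

\appendix
\section*{Appendix}
Appendix~\ref{app:upper} contains the complete proof of Theorem~\ref{thm:main}. Appendix~\ref{app:lower} constructs the counterexamples.

\section{Proofs of Convergence Guarantees}\label{app:upper}

Replacing $(f,\sigma,\zeta,\eta_t,c)$ by $(f/L,\sigma/L,\zeta/L,L\eta_t,c/L^2)$ preserves \eqref{eq:param} and the iterates $x_t^{(k)}$. We therefore take $L=1$ in this section, and we write $n:=bK$.

\subsection{Preliminary facts}

\noindent{\bf Stepsizes.} Since $c\le65/n$, the definition \eqref{eq:param} reads
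\begin{equation}\label{eq:eta}
\eta_t^{-3}=\max\big\{(16I)^3,\ (t+t_0)/n^2\big\},\qquad t_0:=\max\{2,\ c^3n^2/(16I)^3\}\in[2,68].
\end{equation}
Thus $\eta_t\le\eta_0=1/(16I)$ and $a_{t+1}\le65/(256nI^2)$. Moreover $\eta_t^{-3}$ increases by at most $1/n^2$ per step, which gives
\begin{equation}\label{eq:slow}
\eta_j\le2\eta_t\quad(t-I\le j\le t),\qquad\qquad \frac{1-a_{t+1}}{\eta_t}\le\frac1{\eta_{t-1}}-\frac{64}{n}\eta_t .
\end{equation}
The first bound holds because $\eta_t^{-3}\le\eta_j^{-3}+I\le8\eta_j^{-3}$. For the second, $y^3-z^3\ge3yz(y-z)$ for $y\ge z$, so $\eta_t^{-1}-\eta_{t-1}^{-1}\le\eta_t\eta_{t-1}/(3n^2)\le(c-64/n)\eta_t$.

\medskip
\noindent{\bf The norm.} For a random tuple $z$, and for a sequence $(z_t)$ of tuples or of numbers, define
\[
|z|^2:=\frac1K\sum_{k=1}^K\E\|z^{(k)}\|^2,\qquad \|z\|_\eta^2:=\sum_{t=1}^T\eta_t|z_t|^2 .
\]
A single vector is identified with a constant tuple, so that $|z|^2=|\bar z|^2+|\tilde z|^2$. Summands with index $j\le0$ are omitted. For numbers $y_j\ge0$ and an integer $\ell\ge1$,
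\begin{equation}\label{eq:window}
s_t:=\sum_{j=t-\ell}^{t-1}\eta_jy_j\qquad\text{satisfies}\qquad\|s\|_\eta\le\frac{\ell}{16I}\|y\|_\eta .
\end{equation}
Indeed, $s_t^2\le\frac{\ell}{16I}\sum_{j=t-\ell}^{t-1}\eta_jy_j^2$ by Cauchy--Schwarz, and the times $t$ whose window contains a given $j$ have total weight $\sum\eta_t\le\frac{\ell}{16I}$.

We shall use the three quantities
\[
D:=\|d\|_\eta,\qquad V:=\|\tilde d\|_\eta,\qquad N:=\|c\eta\|_\eta=\Big(c^2\sum_{t=1}^T\eta_t^3\Big)^{1/2}.
\]
They are finite, since all iterates are square integrable by induction on $t$.

\medskip
\noindent{\bf The iterates.} Steps 3 and 4 give $\bar x_{t+1}=\bar x_t-\eta_t\bar d_t$. They also give $\tilde x_{t+1}=0$ for $t\in\cS$, and $\tilde x_{t+1}=\tilde x_t-\eta_t\tilde d_t$ otherwise. Hence
\begin{equation}\label{eq:move}
x_{t+1}-x_t=-\eta_td_t-\one_{t\in\cS}\,\tilde x_t,\qquad\qquad|\tilde x_t|\le\sum_{j=t-I}^{t-1}\eta_j|\tilde d_j| .
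\end{equation}
The term $\one_{t\in\cS}\,\tilde x_t$ is the jump caused by averaging.

\subsection{Proof of Main Results}

\begin{lem}[Consensus Error]\label{lem:drift}
$V\le\frac17D+\frac1{16}(\sigma+\zeta)N$.
\end{lem}

\begin{proof}
Let $j+1\notin\cS$. Write $a=a_{j+1}$, and let $g=g_{j+1}$ act on tuples node by node. Step 5 can be written as
\[
d_{j+1}=(1-a)d_j+\big[g(x_{j+1})-g(x_j)\big]+a\big[g(x_j)-g(\bar x_j)\big]+a\big[g(\bar x_j)-\nabla f(\bar x_j)\big]+a\nabla f(\bar x_j).
\]
The samples in $g$ are independent of $(x_j,x_{j+1})$. By Assumptions~\ref{as:smooth} and~\ref{as:var}, the three brackets therefore have norms at most $|x_{j+1}-x_j|$, $|\tilde x_j|$ and $\sigma+\zeta$. The map $z\mapsto\tilde z$ removes the last term and does not increase norms, so
\[
|\tilde d_{j+1}|\le|\tilde d_j|+|x_{j+1}-x_j|+a_{j+1}\big(|\tilde x_j|+\sigma+\zeta\big).
\]
Fix $t$, let $\tau\le t$ be the latest synchronization time, and sum over $\tau\le j<t$, starting from $\tilde d_\tau=0$. Put $p_t:=\sum_{j=t-2I}^{t-1}\eta_j|d_j|$. By \eqref{eq:move}, the increments $|x_{j+1}-x_j|$ sum to at most $p_t$, and each $|\tilde x_j|$ is at most $p_t$. The $a_{j+1}$ sum to at most $65(I-1)/(256I^2)\le1/7$. Thus
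\[
|\tilde d_t|\le\frac87\,p_t+(\sigma+\zeta)\sum_{j=t-I}^{t-1}\eta_j\cdot c\eta_j .
\]
Take $\|\cdot\|_\eta$ and apply \eqref{eq:window} with $\ell=2I$ and with $\ell=I$.
\end{proof}

\begin{lem}[Gradient Error]\label{lem:error}
The error $\bar e_t:=\bar d_t-\frac1K\sum_k\nabla f^{(k)}(x_t^{(k)})$ satisfies
\[
\|\bar e\|_\eta^2\le\frac{bI}{4B}\sigma^2+\frac{D^2+\sigma^2N^2}{32}+8V^2 .
\]
\end{lem}

\begin{proof}
Let $\omega^{(k)}:=g_{t+1}^{(k)}-\nabla f^{(k)}$. Averaging the directions does not change their mean, so Step 5 gives, for every $t$,
\begin{equation}\label{eq:rec}
\bar e_{t+1}=(1-a_{t+1})\bar e_t+\bar m_{t+1},\qquad m_{t+1}:=\big[\omega(x_{t+1})-\omega(x_t)\big]+a_{t+1}\,\omega(x_t).
\end{equation}
Given the earlier samples, $\bar m_{t+1}$ is the mean of $Kb_{t+1}$ independent centered vectors. It is therefore orthogonal to $\bar e_t$. Since a variance is at most the second moment, the assumptions give
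\begin{equation}\label{eq:var}
|\bar m_{t+1}|^2\le\frac{2}{Kb_{t+1}}\big(|x_{t+1}-x_t|^2+a_{t+1}^2\sigma^2\big).
\end{equation}
For $t\in\cS$ the tuple $d_t$ is constant, so \eqref{eq:move} gives $|x_{t+1}-x_t|^2=\eta_t^2|d_t|^2+\one_{t\in\cS}|\tilde x_t|^2$ for all $t$. Using \eqref{eq:slow}, $b_{t+1}\ge b$ and $\tilde x_1=0$, we obtain
\[
\frac{|\bar e_{t+1}|^2}{\eta_t}-\frac{|\bar e_t|^2}{\eta_{t-1}}+\frac{64}{n}\eta_t|\bar e_t|^2\le\frac2n\Big(\eta_t|d_t|^2+\sigma^2c^2\eta_t^3+\one_{t\in\cS}\frac{b}{b'}\frac{|\tilde x_t|^2}{\eta_t}\Big).
\]
By \eqref{eq:move}, Cauchy--Schwarz and \eqref{eq:slow}, we have $|\tilde x_t|^2/\eta_t\le2I\sum_{j=t-I}^{t-1}\eta_j|\tilde d_j|^2$. These windows are disjoint for $t\in\cS$, so the last terms in the parentheses add up to at most $(2Ib/b')V^2\le256V^2$. Now sum over $t\le T$, use $|\bar e_1|^2/\eta_0\le16I\sigma^2/(KB)$, and multiply by $n/64$.
\end{proof}

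\begin{proof}[Proof of Theorem~\ref{thm:main}]
Smoothness of $f$ and $\bar x_{t+1}=\bar x_t-\eta_t\bar d_t$ give
\[
f(\bar x_{t+1})\le f(\bar x_t)-\frac{\eta_t}2\Big(\|\nabla f(\bar x_t)\|^2+(1-\eta_t)\|\bar d_t\|^2-\|\bar d_t-\nabla f(\bar x_t)\|^2\Big).
\]
We have $|\bar d_t-\nabla f(\bar x_t)|\le|\bar e_t|+|\tilde x_t|$, and $\|\tilde x\|_\eta\le V/16$ by \eqref{eq:move} and \eqref{eq:window}. Taking expectations and summing over $t$ yields
\[
\|\nabla f(\bar x)\|_\eta^2+\frac{15}{16}(D^2-V^2)\le2\Delta+2\|\bar e\|_\eta^2+\frac{V^2}{128}.
\]
Inserting Lemma~\ref{lem:error}, we get
\[
\|\nabla f(\bar x)\|_\eta^2\le2\Delta+\frac{bI}{2B}\sigma^2+\frac{\sigma^2N^2}{16}+\Big(17V^2-\frac78D^2\Big).
\]
If $I=1$ then $V=0$. In general, Lemma~\ref{lem:drift} gives $17V^2\le\frac{34}{49}D^2+\frac{17}{64}(\sigma^2+\zeta^2)N^2$. Since $\frac{34}{49}<\frac78$,
\[
\eta_TT\;\E\|\nabla f(\xo)\|^2\le\|\nabla f(\bar x)\|_\eta^2\le2\Delta+\frac{bI}{2B}\sigma^2+\frac{21}{64}\big(\sigma^2+\one_{I>1}\zeta^2\big)N^2 .
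\]
By \eqref{eq:eta}, $1/\eta_T\le16I+(T/n^2)^{1/3}$ and $N^2\le65^2\sum_{t\le T}\min\{\frac1{t+2},\frac1{4096I^3n^2}\}\le65^2\Lambda$. As $\frac{21}{64}\cdot65^2<1400$, this proves \eqref{eq:main}.

On the curve \eqref{eq:curve} we have $I^3b^2K^2=\Theta(T)$. Hence $\Lambda=\cO(1)$, and both $I/T$ and $(bKT)^{-2/3}$ are of order $K^{-2\nu/3}T^{\nu/3-1}$. This gives (i). For (ii), it suffices to take $T$ with $T/I=\Theta(1/\epsilon)$. There are then $\lceil T/I\rceil=\cO(\epsilon^{-1})$ rounds. Each WN evaluates at most $B+2bT+2b'T/I=\cO(bT)$ gradients, and $bKT=\Theta((T/I)^{3/2})=\Theta(\epsilon^{-3/2})$.
\end{proof}

\section{Proofs of Lower Bounds}\label{app:lower}

\subsection{The two problems}

Put $\theta:=1/32$ and
\[
\alpha:=-1+\frac{1-e^{-\theta}}2,\qquad\beta:=-1+\frac{\theta+1-e^{-\theta}}4 ,
\]
so that $\alpha<\beta$. Fix a smooth function $\psi$ that vanishes on a neighborhood of $(-\infty,\alpha]$ and equals a constant $\psi_0>0$ on a neighborhood of $[\beta,\infty)$. Scale it so that the gradient and the Hessian of $\psi(u)\sin v$ have norm at most $1$ everywhere. Define $h$ by $h(0)=0$ and $h'(u)=\max\{-2,\min\{u,2\}\}$. For $x=(u,v)$, the first problem is
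\[
f^{(1)}(x;\xi)=\frac{v^2}2,\qquad f^{(2)}(x;\xi)=\frac{v^2}2+h(u)+\xi\,\psi(u)\sin v,\qquad\bar x_1=(-1,0),
\]
where $\xi$ is a uniform random sign. The second problem is the same with $\psi$ replaced by $0$. In both, $f=(v^2+h(u))/2$, every sample gradient is $2$-Lipschitz, and the assumptions hold with the stated constants.

We only examine times $t\le bI^2$. By \eqref{eq:eta}, rescaled to $L=2$, the parameters are constant there:
\[
\eta_t=\eta:=\theta/I,\qquad a_{t+1}=a\le\frac1{2bI^2}.
\]
All implied constants below are absolute, and all limits are uniform in $b,b',B$.

\medskip
\noindent{\bf One noiseless round.} Suppose that both WNs start at the point $(u,0)$ with direction $(\delta,0)$, meet no noise, and keep their first coordinates in $[-2,2]$. The second coordinates then stay zero. Step 5 multiplies $d^{(k)}-\nabla f^{(k)}(x^{(k)})$ by $1-a$. After $j$ steps, the first coordinates $\delta^{(k)},u^{(k)}$ of the directions and positions thus satisfy
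\[
\delta^{(1)}=(1-a)^j\delta,\qquad\delta^{(2)}=u^{(2)}+(1-a)^j(\delta-u).
\]
For $a=0$, the resulting linear recursion has the solution
\begin{equation}\label{eq:round}
\delta^{(1)}=\delta,\quad u^{(1)}=u-j\eta\delta,\qquad\delta^{(2)}=(1-\eta)^j\delta,\quad u^{(2)}=u-\big(1-(1-\eta)^j\big)\delta .
\end{equation}
For the actual $a$ and $j\le I$, these four quantities are still linear in $(u,\delta)$. Their coefficients differ from those in \eqref{eq:round} by $\cO(aI)$, because $1-(1-a)^j\le aI$ and $j\eta\le\theta$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of (i)]
The first round starts from $(u,\delta)=(-1,-\frac12)$. By \eqref{eq:round}, the noiseless run has $\max_{t\le I+1}u_t^{(2)}\to\alpha$ and $\bar u_{I+2}\to\beta$ as $I\to\infty$. For large $I$, the function $\psi$ therefore vanishes near $u_1^{(2)},\dots,u_{I+1}^{(2)}$. By induction, the actual run agrees with the noiseless run up to and including $x_{I+2}$. The server step then places WN 2 at $(\bar u_{I+2},0)$, where $\psi=\psi_0$.

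Let $r_t$ and $\mu_t$ be the second coordinates of $\bar e_t$ and $\bar m_t$ in the identity \eqref{eq:rec}, which holds for any batch sizes. By the previous paragraph, $\mu_{I+2}$ is $\psi_0/2$ times the mean of $b'$ independent signs. Hence
\[
\E\mu_{I+2}^2=\frac{\psi_0^2}{4b'} .
\]
Since $\partial_vf^{(k)}=v$ everywhere for both WNs, we have, for all $t\le bI^2$,
\[
\bar v_{t+1}=(1-\eta)\bar v_t-\eta r_t,\qquad r_{t+1}=(1-a)r_t+\mu_{t+1},\qquad\bar v_1=r_1=0 .
\]
So $\bar v_t$ is a linear combination of the $\mu_s$ with deterministic coefficients. The $\mu_s$ are martingale differences, hence orthogonal, and $\E\bar v_t^2$ is at least the contribution of $\mu_{I+2}$ alone. Let $2I+2\le t\le bI^2$ and $j:=t-I-2$. Then $j\ge I$ and $aj\le\frac12$, and the coefficient of $\mu_{I+2}$ in $\bar v_t$ has absolute value
\[
\eta\sum_{i=0}^{j-1}(1-\eta)^{j-1-i}(1-a)^i\ge(1-aj)\big(1-(1-\eta)^j\big)\ge\frac{1-e^{-\theta}}2 .
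\]
Therefore $\E\|\nabla f(\bar x_t)\|^2\ge\E\bar v_t^2\ge(1-e^{-\theta})^2\psi_0^2/(16b')$. For large $I$ there are at least $bI^2/2$ such times $t$, and (i) follows.
\end{proof}

\begin{proof}[Proof of (ii)]
In the overwriting variant on the second problem, every round is a noiseless round as above, as long as the first coordinates stay in $[-2,2]$. Let $z_s$ be the pair $(u,\delta)$ at time $sI+1$, so that $z_0=(-1,-\frac12)$. Averaging \eqref{eq:round} at $j=I$ gives $z_{s+1}=Mz_s$, where $\|M-M_0\|=\cO(aI)$ and
\[
M_0(u,\delta):=\Big(u-\frac{\theta+1-q}2\,\delta,\ \rho\delta\Big),\qquad q:=(1-\eta)^I,\qquad\rho:=\frac{1+q}2\le\frac{1+e^{-\theta}}2<1 .
\]
The powers of $M_0$ are bounded in norm by an absolute constant $C$, and
\[
M_0^sz_0=\Big(u_*-(1+u_*)\rho^s,\ -\frac{\rho^s}2\Big),\qquad u_*:=\frac{\theta}{2(1-q)}-\frac12 .
\]
As $I\to\infty$, $u_*$ tends to $\lambda:=\frac{\theta}{2(1-e^{-\theta})}-\frac12$, which lies in $(0,\frac1{100})$. Expanding $(M_0+(M-M_0))^s$ shows that
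\[
\|M^s-M_0^s\|\le C\big((1+C\|M-M_0\|)^s-1\big).
\]
Since $\|M-M_0\|=\cO(1/(bI))$, there is an absolute $\gamma_1\in(0,\frac12)$ such that $\|M^sz_0-M_0^sz_0\|\le\lambda/4$ for all $s\le\gamma_1bI$.

Within each of these rounds, a WN moves by at most $\theta|\delta|+\cO(aI)$. For large $I$, induction on $s$ thus shows that the first coordinates do stay in $[-2,2]$. The same bounds give an absolute $s_0$ such that $\bar u_t\ge\lambda/2$ throughout every round $s$ with $s_0\le s\le\gamma_1bI$. Hence $\|\nabla f(\bar x_t)\|=\bar u_t/2\ge\lambda/4$ at $\Omega(bI^2)$ times $t\le T$, and (ii) follows.
\end{proof}

\end{document}
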